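\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{mydef}{Definition}
\newtheorem{myth}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\sob}{W^{m,\infty}(I^n)}
\newcommand{\norm}[1]{\|#1\|_\infty}
\newcommand{\err}{\mathcal{E}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rd}{rd}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}}

\title{Sharp Approximation Bounds for Deep Cascade Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the approximation rate of cascade residual networks, which pass a single number from each layer to the next. With $l\ge l_0(m,n)$ layers of $N\ge2$ neurons and any smooth non-polynomial transfer function, they approximate functions of $n$ variables with $m$ bounded derivatives to uniform error $O((Nl^2\log N)^{-m/n})$. This is sharp over the class of transfer functions, logarithm included, and it extends to any number of values passed between layers. It replaces an exponential bound stated by McCane and Szymanski, which we show to be false.
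\end{abstract}

\section{Introduction}

Depth is known to improve the rate at which networks approximate smooth functions. For a function of $n$ variables with $m$ bounded derivatives, one hidden layer of $N$ smooth neurons achieves error $O(N^{-m/n})$ \citep{mhaskar1996}. Very deep ReLU networks double the exponent \citep{yarotsky2018,yz2020,lu2021,siegel2023}. For fully connected ReLU networks of width $N$ and depth $l$ the best bound is $O((N^2l^2\log N)^{-m/n})$, due to \citet{shen2022} for $m=1$ and to \citet{nagler2026} in general. It carries over to transfer functions that can imitate a ReLU with a few neurons \citep{zhang2024}; see also \citet{yanghe2025}. Assuming only a point of nonzero curvature, \citet[Theorem 5.1]{yz2020} obtain error $O(W^{-p})$ with $W$ weights for every $p<2m/n$.

All of these constructions keep several intermediate values in memory. The cascade residual network of \citet{mccane2018} has room for only one, since each layer sees just the input and a single number from the layer before. Their main theorem asserts that it nevertheless achieves error
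\begin{equation}\label{eq-claim}
c^l N^{-m(ln+1)/(n(n+1))}.
\end{equation}
The argument divides a residual by a bound on its supremum and treats the quotient as a member of the Sobolev unit ball, although its derivatives are not controlled. We show below that \eqref{eq-claim} is false. The best valid bound we know of for cascades is $O((Nl)^{-m/n})$, which comes from spreading a shallow network over the layers. This leaves open whether a cascade gains anything from depth.

This paper shows that it does, and finds the exact gain. If $k$ numbers pass between layers, where $1\le k\le N$ and $N\ge 2$, then every smooth non-polynomial transfer function achieves error $O((kNl^2\log N)^{-m/n})$, and rational transfer functions can do no better. The main case is the cascade, $k=1$. There two neurons per layer already reach the endpoint $p=2m/n$ that the theorem of Yarotsky and Zhevnerchuk leaves out, whereas one neuron per layer can fail to improve on the shallow exponent.

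\section{Definitions}

Our notation is based on that of \citet{mccane2018}. Logarithms are to base 2, and $[q]=\{0,\dots,q-1\}$.

\begin{mydef}[$\sob$] The Sobolev ball.
Let $I^n=[-1,1]^n$ and $\norm{f}=\max_{x\in I^n}|f(x)|$. For an integer $m\ge1$, $\sob$ consists of the $f\in C^m(I^n)$ with $\sum_{|\alpha|\le m}\norm{\partial^\alpha f}\le1$.
\end{mydef}

\begin{mydef}[$\err(V)$] The worst-case error.
For a class $V$ of continuous functions,
\begin{equation}
\dist(f,V)=\inf_{g\in V}\norm{f-g},\qquad \err(V)=\sup_{f\in\sob}\dist(f,V).
\end{equation}
\end{mydef}

\begin{mydef}[$\sigma$] Admissible transfer functions.
A continuous $\sigma:\R\to\R$ is admissible if there is an open interval on which it is infinitely differentiable and not a polynomial. This includes every transfer function allowed by \citet{mccane2018}.
\end{mydef}

\begin{mydef}[$D^k_{N,n,l}$] Networks that pass $k$ numbers between layers.
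Let $1\le k\le N$. Put $g_0=0\in\R^k$ and
\begin{equation}\label{eq-net}
g_j(x)=\sum_{i=1}^N a_{ji}\,\sigma\big(\langle w_{ji},x\rangle+\langle u_{ji},g_{j-1}(x)\rangle+b_{ji}\big),\qquad j=1,\dots,l,
\end{equation}
where $a_{ji},u_{ji}\in\R^k$, $w_{ji}\in\R^n$ and $b_{ji}\in\R$. The class $D^k_{N,n,l}$ consists of the outputs $\sum_{j=1}^l\langle\lambda_j,g_j\rangle$ with $\lambda_j\in\R^k$. It has $W=l(N(2k+n+1)+k)$ parameters.
\end{mydef}

\begin{mydef}[$D_{N,n,l}$, $R_{N,n,l}$, $S_{N,n}$] Special cases.
The cascade residual networks are $D_{N,n,l}=D^1_{N,n,l}$. The input residual networks, whose layers see all neurons of the previous layer, are $R_{N,n,l}=D^N_{N,n,l}$. The shallow networks are $S_{N,n}=D_{N,n,1}$.
\end{mydef}

The output is a weighted sum of the layer outputs, as in the construction of \citet{mccane2018}. Since a layer may ignore its predecessor, a linear combination of networks is a network, and the depths add. We may also add a constant vector to each $g_j$. The next biases absorb it, and one extra layer supplies the resulting constant in the output.

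\begin{mydef}[Cost]
A layer map is a map $I^n\times\R^k\to\R^k$ of the form
\[
(x,y)\mapsto a_0+\sum_{i=1}^Na_i\,\sigma(\langle w_i,x\rangle+\langle u_i,y\rangle+b_i).
\]
Maps are composed in the state $y$, with the same $x$ throughout. A map has cost $s$ if it is a locally uniform limit of compositions of at most $s$ layer maps. A map $G(x,y)$ with scalar state and scalar value is identified with $(G(x,y_1),0,\dots,0)$.
\end{mydef}

By continuity, costs add under composition. A locally uniform limit of maps of cost $s$ has cost $s$. Multiplying the state by a constant before or after a map does not change its cost.

\begin{mydef}[Addable functions]
A continuous $h:I^n\to\R$ is $s$-addable if the scalar map $(x,y)\mapsto y+h(x)$ has cost $s$.
\end{mydef}

\section{Approximation Bounds}

The benchmark is the classical bound for one hidden layer.

\begin{myth}[{\citealp[Theorem 2.1]{mhaskar1996}}]
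Let $\sigma$ be infinitely differentiable on $\R$ and a polynomial on no interval. Then $\err(S_{N,n})\le cN^{-m/n}$, with $c$ independent of $N$.
\end{myth}

As $S_{Nl,n}\subset D_{N,n,l}$, cascades achieve error $O((Nl)^{-m/n})$. Our main theorem multiplies the effective number of parameters by $l\log N$.

\begin{myth}[Cascade Approximation]\label{thm-upper}
For all $m,n\ge1$ there are constants $c$ and $l_0$, depending only on $m$ and $n$, such that for every admissible $\sigma$, every $N\ge2$ and every $l\ge l_0$,
\begin{equation}
\err(D_{N,n,l})\le c\,(Nl^2\log N)^{-m/n}.
\end{equation}
More generally, for $1\le k\le N$,
\begin{equation}
\err(D^k_{N,n,l})\le c\,(kNl^2\log N)^{-m/n}.
\end{equation}
\end{myth}

The proof has two parts. Steps 1--4 show that a single number of memory suffices to evaluate any short formula whose gates are trigonometric polynomials of high degree. They use the derivative argument of \citet{leshno1993} and \citet{mhaskar1996}, and copy values through nearly linear neurons as in \citet{koiran1997} and \citet{kidger2020}. The idea of adding a value to a register and later removing it comes from \citet{benor1992}, and its infinitesimal form from \citet{bringmann2018}.

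Steps 5--7 arrange the approximation of $f$ so that its only long computation is the iteration of one Chebyshev polynomial, during which nothing else has to be remembered. This is a form of bit extraction \citep{koiran1997,bartlett1998,yarotsky2018}, which \citet{yz2020} also carry out by polynomial iteration. Coding a smooth function by bounded corrections goes back to \citet{kt1959}, and higher differences are used for this purpose by \citet{nagler2026}. Decoding words of logarithmic length from a table is the device of \citet{arlazarov1970}.

\begin{proof}
Put $\Lambda=kNl$. The letter $C$ denotes constants that depend only on $m$ and $n$ and may change from line to line. We show that, once $l$ exceeds such a constant, each $f\in\sob$ is within $C(\Lambda l\log N)^{-m/n}$ of a network of depth $Cl$. The theorem follows on replacing $l$ by $\lfloor l/C\rfloor$. In particular, we may assume throughout that $\Lambda$ is large.

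Let $T_d$ be the Chebyshev polynomial, so that $T_d(\cos\theta)=\cos d\theta$ and $T_d\circ T_{d'}=T_{dd'}$. We use two classical facts. Markov's inequality says that $\max|P'|\le d^2\max|P|$ on $[-1,1]$ when $\deg P\le d$. Jackson's theorem says that a 1-periodic function $\Gamma\in C^p(\R)$ is uniformly within $C_pd^{-p}\max|\Gamma^{(p)}|$ of a 1-periodic trigonometric polynomial of degree at most $d$. That polynomial can be taken even if $\Gamma$ is even.

\step{Step 1: polynomials from neurons.}
\emph{For each $d\ge1$ there is $b\in\R$ such that every polynomial $P$ of degree at most $d$ is a locally uniform limit, as $\varepsilon\to0$, of functions}
\begin{equation}\label{eq-neurons}
a_0(\varepsilon)+\sum_{i=1}^d a_i(\varepsilon)\,\sigma(b+i\varepsilon t).
\end{equation}

Since $\sigma$ is admissible, there is an open interval on which it is smooth and $\sigma^{(d)}$ has no zero. By Rolle's theorem the lower derivatives have finitely many zeros there. Choose $b$ in this interval with $\sigma^{(j)}(b)\ne0$ for $1\le j\le d$. For $P=\sum_jp_jt^j$, solve the Vandermonde system
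\[
\sum_{i=1}^d a_i\,i^j=\frac{j!\,p_j}{\sigma^{(j)}(b)\,\varepsilon^j},\qquad j=1,\dots,d,
\]
and put $a_0=p_0-\sigma(b)\sum_{i\ge1}a_i$. Then $a_i=O(\varepsilon^{-d})$, and Taylor's formula shows that \eqref{eq-neurons} equals $P(t)+O(\varepsilon)$ on compact sets.

The same $d$ neurons serve for all $P$. In particular, one neuron copies an affine function of $(x,y)$, and two neurons square it. Thus affine functions of $x$ are 1-addable. Also, $y\mapsto T_N(y)$ has cost 1.

\step{Step 2: maps close to the identity.}
\emph{Let $P$ have degree at most $d$, where $d\ge1$. There are maps $E_\nu:\R\to\R$ of cost $C(1+d/(kN))$ and positive numbers $\delta_\nu\to0$ such that, locally uniformly,}
\begin{equation}\label{eq-near}
\frac{E_\nu(y)-y}{\delta_\nu}\longrightarrow P(y).
\end{equation}

Suppose first that $k<8$. Let $U$ be a function of the form \eqref{eq-neurons} within $1/\nu$ of $P$ on $[-\nu,\nu]$. Write $U=U_1+\dots+U_p$, where each $U_j$ has at most $N-1$ neurons and
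\[
p=\lceil d/(N-1)\rceil\le1+14d/(kN).
\]
The map $y\mapsto y+\delta U_j(y)$ has cost 1, because the remaining neuron copies $y$. The composition of these $p$ maps is $y+\delta U(y)+o(\delta)$ as $\delta\to0$, uniformly on $[-\nu,\nu]$. Let $E_\nu$ be this composition for a sufficiently small $\delta=\delta_\nu$.

If $k\ge8$, we take $\delta_\nu=1/\nu$ and evaluate $E_\nu(y)=y+\delta_\nu P(y)$ by the splitting of \citet{paterson1973}. Let $\rho=\lfloor k/4\rfloor$, so that $\rho\ge k/8$ and $\rho+2\le k/2$. Write
\[
E_\nu(y)=\sum_{i\in[\rho]}y^iP_i(y^\rho),\qquad \deg P_i\le d'=\lceil d/\rho\rceil.
\]
One layer produces the state $(y,y^\rho,0,\dots,0)$. By Step 1, all the $P_i(y^\rho)$ are limits of affine combinations of the same $d'$ neurons, and we accumulate these combinations in $\rho$ further coordinates. Each layer spends $\rho+2$ neurons on copying and has at least $N/2$ left, so $\lceil2d'/N\rceil$ layers suffice. One more layer copies the values $P_i(y^\rho)$ and computes $1,y,\dots,y^{\rho-1}$, using at most $2\rho$ neurons and coordinates. A last layer forms the sum of products with $4\rho\le N$ neurons, using
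\begin{equation}\label{eq-polar}
4st=(s+t)^2-(s-t)^2.
\end{equation}
The total cost is $3+\lceil2d'/N\rceil\le C(1+d/(kN))$.

\step{Step 3: computing with one register.}
\emph{Let $h$ and $h'$ be $s$-addable, and let $\deg P\le d$.}
\begin{enumerate}
\item[(a)] \emph{Linear combinations of $h$ and $h'$ are $2s$-addable.}
\item[(b)] \emph{$P(h)$ is $(2s+C(1+d/(kN)))$-addable, and $hh'$ is $Cs$-addable.}
\item[(c)] \emph{If $(x,y)\mapsto Y(x)$ has cost $s$, then $P(Y)h$ is a uniform limit of networks of depth $C(s+d/(kN))$.}
\end{enumerate}

Part (a) follows from $y+\lambda h=\lambda(y/\lambda+h)$, for $\lambda\neq0$, and composition.

For (b), multiply the state by $\delta_\nu$, add $h$, apply $E_\nu$, subtract $h$, and divide by $\delta_\nu$. Writing $z=\delta_\nu y+h(x)$, the result is
\begin{equation}
\frac{E_\nu(z)-h(x)}{\delta_\nu}=y+\frac{E_\nu(z)-z}{\delta_\nu}\longrightarrow y+P(h(x)),
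\end{equation}
locally uniformly, by \eqref{eq-near}. The claim about products follows from \eqref{eq-polar}.

For (c), let $Q$ be an antiderivative of $P$. For fixed $\varepsilon$, the function $Z=Y+\varepsilon h$ is produced at cost $2s$. Apply $E_\nu$ to it, and let the output read the state before and after. This shows that $(E_\nu(Z)-Z)/\delta_\nu$, and hence its limit $Q(Z)$, is a uniform limit of networks of depth $C(s+d/(kN))$. After doubling the depth, the same holds for $(Q(Y+\varepsilon h)-Q(Y))/\varepsilon$, which tends uniformly to $P(Y)h$.

\step{Step 4: short formulas.}
Fix a constant $A=A(m,n)$. Call $h:I^n\to\R$ a \emph{short formula} if it is obtained from $1,x_1,\dots,x_n$ by at most $A$ of the following operations:
\begin{itemize}
\item a sum or product of two functions;
\item multiplication by a constant of modulus at most $\Lambda^A$;
\item composition with a real $2\pi$-periodic trigonometric polynomial of degree at most $A\Lambda$ and modulus at most $\Lambda^A$.
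\end{itemize}
\emph{Every short formula is uniformly within $\Lambda^{C-\Lambda}$ of a $Cl$-addable function.}

We use induction on the number of operations, noting that all intermediate functions are bounded by $\Lambda^C$. Step 3 handles sums, products and constant multiples. It also shows that a polynomial of degree at most $C\Lambda$ in a $Cl$-addable function is $Cl$-addable, with a larger constant.

Suppose that $\tilde h$ is $Cl$-addable and within $\Lambda^{C-\Lambda}$ of $h$. Choose an integer $p\le C$ with $|\tilde h|\le\Lambda^p$. Let $Q$ be the Taylor polynomial of the cosine of degree $2\Lambda$. By the alternating series estimate, $Q$ maps $[-1,1]$ into itself and differs from the cosine there by at most $1/(2\Lambda)!\le\Lambda^{-\Lambda}$. The function
\[
T_{\Lambda^p}\big(Q(\Lambda^{-p}\tilde h)\big)
\]
arises from one application of $Q$ and $p$ applications of $T_\Lambda$, so it is $Cl$-addable. It takes values in $[-1,1]$. By Markov's inequality it is within $\Lambda^{2p-\Lambda}$ of $\cos\tilde h$, and hence within $\Lambda^{C-\Lambda}$ of $\cos h$. The same argument applies to $\sin h=\cos(h-\pi/2)$.

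Finally, a permitted trigonometric polynomial in $h$ equals $P_1(\cos h)+P_2(\cos h)\sin h$, where $P_1=\sum_j\alpha_jT_j$ and $P_2=\sum_{j\ge1}\beta_jT_j'/j$. The Fourier coefficients $\alpha_j,\beta_j$ are bounded by $2\Lambda^A$. So $P_1$, $P_2$ and their derivatives are bounded by $\Lambda^C$ on $[-1,1]$, again by Markov's inequality. Substituting the approximations of $\cos h$ and $\sin h$ completes the induction.

\step{Step 5: reduction to a table of words.}
Set
\begin{equation}
B=\lfloor\tfrac14\log\Lambda\rfloor,\qquad K=8B2^B,\qquad J=\lfloor l\log N/\log K\rfloor .
\end{equation}
For large $\Lambda$ we have $B>m$, $B\ge\frac18\log\Lambda$ and $K\le\Lambda^{1/2}$. Also $\Lambda\le N^2l\le N^{2l}$, so $J\ge1$ and therefore $J\ge l\log N/\log\Lambda$. It follows that
\begin{equation}\label{eq-sizes}
\tfrac18\,l\log N\le BJ\le l\log N\le\Lambda,\qquad K^J\le N^l\le2^\Lambda .
\end{equation}
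Let $M$ be the largest multiple of $B$ with $(4M)^n\le B\Lambda J$. Since $\Lambda^{1/n}\ge4B$ for large $\Lambda$,
\begin{equation}\label{eq-M}
C^{-1}(\Lambda l\log N)^{1/n}\le M\le\Lambda^2 .
\end{equation}
It is therefore enough to approximate $M^mf$ to within $C$.

Extend $f$ to $\R^n$ with weak derivatives of order at most $m$ bounded by $C$ \citep[Chapter VI]{stein1970}. Change variables to $t_p=M(x_p+2)$ and write $F(t)=M^mf(x)$. Then $|F|\le CM^m$, and the derivatives of $F$ of order $m$ are bounded by $C$.

Take a smooth $\chi$, supported in $[-1,1]$, whose integer translates sum to 1. Let $L_{-m},\dots,L_m$ be the Lagrange basis polynomials for the nodes $-m,\dots,m$, and put $\varphi(s)=\sum_{|j|\le m}\chi(s+j)L_j(s+j)$. This function is smooth and supported in $[-m-1,m+1]$. For every polynomial $P$ of degree at most $m$,
\[
\sum_{\nu\in\Z}P(\nu)\varphi(s-\nu)=\sum_{\nu\in\Z}\chi(s-\nu)\sum_{|j|\le m}P(\nu+j)L_j(s-\nu)=P(s).
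\]
Let $r=12(m+1)$. Subtracting the Taylor polynomial of $F$ of degree $m-1$ at $t$ gives
\begin{equation}\label{eq-quasi}
\Big|F(t)-\sum_{\nu\in\Z^n}F(\nu/r)\prod_{p=1}^n\varphi(rt_p-\nu_p)\Big|\le C .
\end{equation}
The bound persists when each $F(\nu/r)$ is rounded to a nearest integer.

Write $\nu/r=\kappa+e$ with $\kappa\in\Z^n$ and $e\in r^{-1}[r]^n$. There are $r^n\le C$ choices of $e$, and we approximate their contributions separately. Fix $e$, let $q(\kappa)$ be the rounded value of $F(\kappa+e)$, and put
\[
s_p(x)=M(x_p+2)-e_p,\qquad \psi(s)=\sum_{j\in\Z}\varphi(r(s-j)),\qquad \Psi(x)=\prod_{p=1}^n\psi(s_p(x)).
\]
For $x\in I^n$, let $\kappa(x)\in[4M]^n$ be a lattice point nearest to $(s_1(x),\dots,s_n(x))$. The contribution of $e$ to the rounded sum in \eqref{eq-quasi} is $\Psi(x)\,q(\kappa(x))$. We have $|\Psi|\le C$, and $\Psi$ vanishes outside
\[
\Omega=\{x\in I^n: |s_p(x)-\kappa_p(x)|\le1/12\text{ for all }p\}.
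\]

Give each $\kappa\in[4M]^n$ an address $(v,i,j)\in[B]\times[\Lambda]\times[J]$ by
\begin{equation}\label{eq-address}
\sum_{p=1}^n(4M)^{p-1}\kappa_p=v+B(i+\Lambda j).
\end{equation}
Since $B$ divides $4M$, each pair $(i,j)$ that occurs labels a run of $B$ consecutive points in the first coordinate direction. Let $q_0,\dots,q_{B-1}$ be the values of $q$ on a run. They are fixed linear combinations of $q_0,\dots,q_{m-1}$ and of the forward differences $\Delta^mq_v$ with $v\in[B-m]$. Solving successively for $q_m,q_{m+1},\dots$ shows that the coefficients have modulus at most $2^{mB}\le\Lambda^m$.

The first $m$ values are integers of modulus at most $\Lambda^C$, so they have at most $CB$ binary digits. The differences are integers of modulus at most $C$. Writing each of these integers as a difference of two nonnegative binary numbers gives
\[
q_v=\sum_{\mu=1}^{CB}\beta_\mu\gamma_\mu(v).
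\]
Here the bits $\beta_\mu\in\{0,1\}$ depend only on the run, while the functions $\gamma_\mu$ are the same for all runs and are bounded by $\Lambda^C$. Group the bits into words of length $B$. Then $q(\kappa)$ is a sum of at most $C$ terms of the form $H(a(i,j),v)$, where
\[
a:[\Lambda]\times[J]\to[2^B],\qquad H:[2^B]\times[B]\to[-\Lambda^{C_1},\Lambda^{C_1}],
\]
and $C_1$ depends only on $m$ and $n$. We set $a=0$ on unused pairs.

It remains to approximate one function
\begin{equation}\label{eq-target}
\Psi(x)\,H(a(i,j),v)
\end{equation}
to within $C$ at depth $Cl$, where $(v,i,j)$ is the address of $\kappa(x)$.

\step{Step 6: retrieving a word.}
Store the words in the $\Lambda$ numbers
\[
\xi_i=\sum_{j\in[J]}a(i,j)K^{-j-1}\in[0,1),
\]
and define
\begin{equation}\label{eq-z}
z(x)=K^j\xi_i+\frac{1+2^Bv}{K}.
\end{equation}
\emph{There is $Y:I^n\to[-1,1]$ such that $(x,y)\mapsto Y(x)$ has cost $Cl$ and}
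\begin{equation}\label{eq-Y}
|Y(x)-\cos2\pi z(x)|\le\Lambda^C2^{-\Lambda}\qquad(x\in\Omega).
\end{equation}

We first approximate $N^{-l}z$ on $\Omega$ by a short formula, using two kinds of gate. Let $Q$ be the Taylor polynomial of order $2\Lambda$ of the arcsine at 0, and put
\[
\rd(s)=s-\frac{Q(\sin2\pi s)}{2\pi}.
\]
The Taylor coefficients of the arcsine lie in $[0,1]$ and sum to $\pi/2$, so $|Q|\le\pi/2$ on $[-1,1]$. If $s$ is within $1/12$ of an integer, then $|\sin2\pi s|\le1/2$, and so $\rd(s)$ is within $4^{-\Lambda}$ of that integer.

For a table $\alpha=(\alpha_\nu)_{\nu\in[d]}$ with $d\le\Lambda$ and $|\alpha_\nu|\le\Lambda$, put
\[
\tau_\alpha(s)=\frac1d\sum_{\nu,\mu\in[d]}\alpha_\nu\cos\frac{2\pi\mu(s-\nu)}{d}.
\]
At an integer $s$ this equals $\alpha_{s\bmod d}$. It is bounded by $\Lambda^2$, and its derivative by $2\pi\Lambda^2$. Write $\tau_{[d]}$ when the table is $\alpha_\nu=\nu$. Let $\zeta$ be the table $\zeta_j=K^jN^{-l}$, $j\in[J]$, whose entries are at most 1 by \eqref{eq-sizes}. Now define
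\begin{gather*}
\hat\iota=\sum_{p=1}^n(4M)^{p-1}\rd(s_p),\qquad \hat v=\tau_{[B]}(\hat\iota),\qquad
\hat u=\frac{\hat\iota-\hat v}{B},\qquad \hat\jmath=\frac{\hat u-\tau_{[\Lambda]}(\hat u)}{\Lambda},\\
\theta=\tau_\xi(\hat u)\,\tau_\zeta(\hat\jmath)+N^{-l}\,\frac{1+2^B\hat v}{K}.
\end{gather*}
If each $\rd(s_p)$ were exactly $\kappa_p$, then \eqref{eq-address} would give $\hat v=v$, $\hat u=i+\Lambda j$, $\hat\jmath=j$ and $\theta=N^{-l}z$. There are at most $C$ operations, and each magnifies errors by at most $\Lambda^C$. Hence
\begin{equation}\label{eq-theta}
|\theta-N^{-l}z|\le\Lambda^C4^{-\Lambda}\qquad\text{on }\Omega .
\end{equation}

The function $\cos2\pi\theta$ is a short formula, for a suitable $A$. By Step 4 it is within $\Lambda^{C-\Lambda}$ of a $Cl$-addable function $Y_0$ on all of $I^n$. After dividing $Y_0$ by $1+\Lambda^{C-\Lambda}$ and enlarging $C$, we may assume that $|Y_0|\le1$. Multiply the state by zero, add $Y_0$, and apply $T_N$ a total of $l$ times. This produces
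\[
Y=T_{N^l}(Y_0)
\]
at cost $Cl$, with $|Y|\le1$ everywhere. By Markov's inequality, \eqref{eq-theta} and $N^l\le2^\Lambda$, on $\Omega$ we have
\[
|Y-\cos2\pi z|\le N^{2l}\Lambda^{C-\Lambda}+2\pi N^l\Lambda^C4^{-\Lambda},
\]
which gives \eqref{eq-Y} for $\Lambda\ge8$.

\step{Step 7: decoding the word.}
The map $\mu(a,v)=1+a+2^Bv$ is a bijection from $[2^B]\times[B]$ to $\{1,\dots,K/8\}$. By \eqref{eq-z},
\begin{equation}\label{eq-digit}
Kz(x)\equiv\mu(a(i,j),v)+\eta\pmod K,\qquad 0\le\eta\le\frac{2^B-1}{K-1}\le\frac18 .
\end{equation}
Fix a smooth even $\omega:\R\to[0,1]$ that equals 1 on $[-1/8,1/8]$ and is supported in $(-1/2,1/2)$. Put
\[
\Gamma(s)=\sum_{a\in[2^B]}\sum_{v\in[B]}H(a,v)\sum_{\nu\in\Z}\Big(\omega\big(K(s-\nu)-\mu(a,v)\big)+\omega\big(K(s-\nu)+\mu(a,v)\big)\Big).
\]
This function is even and 1-periodic, and the bumps have disjoint supports. Thus $|\Gamma|\le\Lambda^{C_1}$ and $|\Gamma^{(p)}|\le C_p\Lambda^{C_1+p/2}$. By \eqref{eq-digit}, $\Gamma(z(x))=H(a(i,j),v)$.

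Apply Jackson's theorem with a fixed $p>2C_1$. For large $\Lambda$ it gives a polynomial $P$ of degree at most $\Lambda$ with $|P(\cos2\pi s)-\Gamma(s)|\le1$ for all $s$. On $[-1,1]$ we then have $|P|\le2\Lambda^{C_1}$ and $|P'|\le2\Lambda^{C_1+2}$. Together with \eqref{eq-Y}, this yields
\begin{equation}\label{eq-decoded}
|P(Y)|\le2\Lambda^{C_1}\ \text{ on }I^n,\qquad |P(Y)-H(a(i,j),v)|\le2\ \text{ on }\Omega .
\end{equation}

The smooth periodic function $\psi$ depends only on $m$. By Jackson's theorem it is within $\Lambda^{-C_1-1}$ of a trigonometric polynomial of degree at most $\Lambda$. Substituting this polynomial for $\psi$ turns $\Psi$ into a short formula. Step 4 therefore gives a $Cl$-addable $\Phi$ with $\norm{\Phi-\Psi}\le\Lambda^{-C_1}$. Since $\Psi$ vanishes outside $\Omega$, \eqref{eq-decoded} shows that on all of $I^n$
\[
|P(Y)\Phi-\Psi H(a(i,j),v)|\le|P(Y)|\,|\Phi-\Psi|+|\Psi|\,|P(Y)-H(a(i,j),v)|\le C .
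\]
By Step 3(c), $P(Y)\Phi$ is a uniform limit of networks of depth $Cl$. This is the required approximation of \eqref{eq-target}. Summing the at most $C$ such terms approximates $M^mf$ to within $C$ at depth $Cl$, and \eqref{eq-M} finishes the proof.
\end{proof}

The next theorem shows that no better bound holds for all admissible $\sigma$, or even for all analytic ones. Its proof is the usual passage from VC dimension to approximation error \citep{yarotsky2017}.

\begin{myth}[Lower Bounds]\label{thm-lower}
Let $N\ge2$, $1\le k\le N$ and $l\ge1$. The following hold with $c>0$ depending only on $m$, $n$ and $\sigma$.
\begin{enumerate}
\item[(a)] If $\sigma$ is rational with no real pole, such as $1/(1+t^2)$, then
\begin{equation}
\err(D^k_{N,n,l})\ge c\,(kNl^2\log N)^{-m/n}.
\end{equation}
\item[(b)] If $\sigma$ is continuous and piecewise rational with finitely many pieces, such as $t/(1+|t|)$, then $\err(D^k_{N,n,l})\ge c\,(kNl)^{-2m/n}$.
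\item[(c)] If $\sigma$ is the logistic function or $\tanh$, then $\err(D^k_{N,n,l})\ge c\,(Nl)^{-6m/n}$.
\end{enumerate}
\end{myth}
\begin{proof}
Let $V$ be the largest number of points of $I^n$ on which the class realises every pattern of strict signs. Divide $I^n$ into $M^n>V$ equal cubes, where $M=\lceil(V+1)^{1/n}\rceil$. Place in each cube a rescaled copy of a fixed smooth bump, with value $\pm cM^{-m}$ at the centre. For small $c$, every choice of signs gives a function in $\sob$. Some choice is not realised at the centres by any network, so
\begin{equation}\label{eq-vc}
\err(D^k_{N,n,l})\ge c\,(V+1)^{-m/n}.
\end{equation}
It remains to bound $V$. Constants $C$ may now depend on $\sigma$ as well.

For (a) we use the theorem of \citet{warren1968} in the form given by \citet{goldberg1995}: if $s\ge W$, then $s$ polynomials of degree at most $d\ge1$ in $W$ variables take at most
\begin{equation}\label{eq-warren}
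(8eds/W)^W
\end{equation}
sign vectors in $\{-1,0,1\}^s$.

Write $\sigma$ as a quotient of polynomials of degree at most $\gamma\ge1$, with positive denominator, and fix $x$. Suppose that the coordinates of $g_{j-1}$ are quotients of polynomials in the parameters, of degree at most $d\ge1$, with a common positive denominator. Then each neuron of layer $j$ is such a quotient of degree at most $2\gamma d$, and $g_j$ has the same form with degree at most $3\gamma Nd$. Consequently the output has the sign of a polynomial of degree at most $3(3\gamma N)^l$. If $V\ge W$, then \eqref{eq-warren} gives
\[
2^{V/W}\le24e(3\gamma N)^l\,V/W .
\]
In either case $V\le CWl\log N\le CkNl^2\log N$.

For (b), a class with $W$ real parameters that is evaluated by $T$ arithmetic operations and comparisons has VC dimension $O(WT)$ \citep{goldberg1995}. Here $T\le CW$, so $V\le C(kNl)^2$.

For (c), a feedforward logistic network with $W'$ weights and $U$ units has VC dimension $O((W'U)^2)$ (\citealp{karpinski1997}; \citealp[Theorem 8.13]{anthony1999}). The same holds for $\tanh$, by an affine change. However our $Nl$ neurons are connected, we have $U=Nl+1$ and $W'\le C(Nl)^2$, so $V\le C(Nl)^6$.
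\end{proof}

Part (c) disproves \eqref{eq-claim} for the logistic function, both for $D_{N,n,l}$ and for the larger class $R_{N,n,l}$. Indeed, for $l=12$ that bound is $O(N^{-6.5m/n})$ as $N\to\infty$.

Allowing its constant to depend on $f$ does not help. In that case the closed sets
\[
\{f\in C^m(I^n):\dist(f,R_{N,n,12})\le pN^{-6.5m/n}\text{ for all }N\},\qquad p=1,2,\dots,
\]
would cover $C^m(I^n)$, and by Baire's theorem one of them would contain a ball. Subtracting an approximation of the centre of that ball would give $\err(R_{N,n,24})=O(N^{-6.5m/n})$, again contradicting (c).

Our last theorem shows that the hypothesis $N\ge2$ in Theorem \ref{thm-upper} is needed.

\begin{myth}[One Neuron Against Two]\label{thm-one}
Let $\sigma(t)=t/(1+t)$ for $t>0$ and $\sigma(t)=0$ otherwise. There are positive constants $c$ and $C$, depending only on $m$ and $n$, such that for all large $l$,
\begin{equation}
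\err(D_{1,n,l})\ge c\,(l\log l)^{-m/n},\qquad c\,l^{-2m/n}\le\err(D_{2,n,l})\le C\,l^{-2m/n}.
\end{equation}
\end{myth}
\begin{proof}
This $\sigma$ is admissible, so the claim for $N=2$ follows from Theorems \ref{thm-upper} and \ref{thm-lower}(b).

Let $N=1$ and fix $x$. Define polynomials in the parameters by $(p_{i,i-1},q_{i,i-1})=(0,1)$ and, for $1\le i\le j\le l$,
\[
s_{ij}=(\langle w_j,x\rangle+b_j)\,q_{i,j-1}+u_jp_{i,j-1},\qquad p_{ij}=a_js_{ij},\qquad q_{ij}=q_{i,j-1}+s_{ij}.
\]
Their degrees are at most $2l$. Suppose that $g_{j-1}=p_{i,j-1}/q_{i,j-1}$ with $q_{i,j-1}>0$. If $s_{ij}>0$, then $g_j=p_{ij}/q_{ij}$ with $q_{ij}>0$. Otherwise $g_j=0=p_{j+1,j}/q_{j+1,j}$. Thus the signs of the at most $l^2$ polynomials $s_{ij}$ determine a formula for every $g_j$. Once they are fixed, the output has the sign of one polynomial of degree at most $2l^2+1$.

Suppose that all sign patterns are realised on $V\ge W$ points. Apply \eqref{eq-warren} first to the $s_{ij}$ at these points and then, for each of their sign vectors, to the output polynomials. This gives $2^V\le(Cl^3V/W)^{2W}$. Hence $V\le CW\log l\le Cl\log l$. The argument for \eqref{eq-vc} applies equally when $N=1$ and completes the proof.
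\end{proof}

\section{Discussion}

In terms of the number of parameters $W$, Theorems \ref{thm-upper} and \ref{thm-lower}(a) show that the best rate valid for all smooth non-polynomial transfer functions is exactly $(Wl\log N)^{-m/n}$, whatever the value of $k$. Narrowing the connection between layers to a single number therefore costs only the parameters that it removes. The result also applies to ordinary layered networks. If $n$ further neurons per layer copy the input and one carries the partial output, as in Step 1, then fully connected networks of width $n+3$ achieve error $O(l^{-2m/n})$ for every $m$.

The layer-wise refinement that motivated \citet{mccane2018} survives in a weaker form. Choose $F_p\in D_{N,n,2^pl_0}$ with error at most twice the bound of Theorem \ref{thm-upper}, and concatenate the networks $F_0,F_1-F_0,F_2-F_1,\dots$. This gives one infinite cascade in which earlier layers are never revised. Its partial output equals $F_p$ at a depth of at most $3\cdot2^pl_0$. The error bound thus falls geometrically from block to block, while the blocks double in length.

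Particular transfer functions can beat our bound. Specially constructed ones make networks of fixed size dense \citep{maiorov1999}, and a mixture of sine and ReLU neurons gives $L^p$ errors that decay geometrically with depth \citep{zhang2026}. For the logistic function and fixed $N\ge2$, the optimal exponent of $l$ lies between $2m/n$ and $4m/n$. We do not close this gap, which \citet{yz2020} also leave open for unrestricted architectures.

Finally, our construction places no bound on the size or precision of the weights, and it selects them discontinuously in $f$. It describes what cascades can represent, and gives no guarantee that training will find such networks.

\end{document}
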